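\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{DP-LSSGD Revisited: A Short Self-Contained Proof\\ of the Privacy and Utility Guarantees}
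\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private Laplacian smoothing stochastic gradient descent (DP-LSSGD), due to Wang, Gu, Boedihardjo, Barekat and Osher, comes with an explicit noise level that ensures $(\epsilon,\delta)$-differential privacy. The proof of this theorem imports a bound for the subsampled Gaussian mechanism, which in turn rests on a general theory of subsampled R\'enyi divergences. We prove the theorem from first principles in about a page, with the same constants and on the whole parameter range. The main step is a second-order Taylor expansion whose remainder is controlled by one Gaussian identity. It covers all real orders at once and needs no case distinctions or tail estimates. We also give short proofs of the two accompanying utility bounds. Their printed statements need corrections, as we show by examples.
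\end{abstract}

\section{Introduction}
A model fitted to personal records can leak those records, and differential privacy (DP) \cite{DMNS} is the standard way to limit the leak. In empirical risk minimization (ERM), DP is usually obtained by adding Gaussian noise to minibatch gradients \cite{BST,Abadi}. The DP-LSSGD algorithm of Wang, Gu, Boedihardjo, Barekat and Osher \cite{WGBBO} then applies Laplacian smoothing \cite{Osher} to each noisy gradient.

The theory in \cite{WGBBO} is built on its Theorem~1, which says how much noise is enough. The two utility theorems insert this noise level into classical estimates for stochastic gradient descent (SGD). The hard part of Theorem~1 is to show that the privacy cost of one step is quadratic in the sampling rate. This fact is quoted from \cite{WJEG}, where it is deduced from the general amplification theory of \cite{WBK}. A complete verification therefore runs through three papers, which prompts the following question:

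\emph{Is there a direct, elementary proof of the privacy guarantee of DP-LSSGD that gives up nothing in the constants or the hypotheses?}

We give such a proof. One step of the algorithm leads to two Gaussian mixtures with a common component. If their R\'enyi integral is expanded to second order only, the linear term vanishes, and the common component bounds the remainder by a polynomial in two Gaussian likelihood ratios. The expectation of this polynomial is explicit.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \cite[Theorem~1]{WGBBO} exactly as stated. No result on subsampling, composition, or conversion between privacy notions is assumed. The argument uses Taylor's theorem, the binomial theorem, Jensen's inequality and the Gaussian moment generating function.
\item We derive both utility bounds, with explicit constants, from one second-moment estimate. This part is standard. Theorems~2 and~3 of \cite{WGBBO} are false as printed, so we prove corrected versions with the advertised rates; see Remark~\ref{rem:corrections}.
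\end{itemize}

Table~\ref{tab} compares bounds on the order-$\alpha$ R\'enyi divergence of one step. Here $\tau$ is the sampling rate and $r$ is the sensitivity divided by the standard deviation of the noise.

\begin{table}[!ht]
\centering\small
\caption{One-step bounds for batches of fixed size. The closed forms also restrict $\alpha$ and $\tau$.}\label{tab}
\begin{tabular}{llp{7.6cm}}
\toprule
Reference & Bound & Method\\
\midrule
\cite{WBK,WJEG} & $5\alpha\tau^2r^2$ for $r^2\le 2/3$ & ternary divergences, expansion at integer orders, conversion back to R\'enyi divergences, estimate of the resulting sum\\
\cite{BDRS} & $6\alpha\tau^2r^2$ for $r^2\le 1/5$ & separate estimates for moderate and large likelihood ratios\\
\cite{BEBP} & evaluated numerically & expansion in $\tau$ to order at least three, with bounds for each coefficient and for the remainder\\
This work & $5\alpha\tau^2r^2$ for $r^2\le 2/3$ & one second-order remainder, one Gaussian identity\\
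\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Abadi et al.\ \cite{Abadi} analyzed private SGD through moments of the likelihood ratio, and Mironov \cite{Mironov} developed this method into R\'enyi DP. Our passage from one step to $(\epsilon,\delta)$-DP is their argument written out. Bounding a mixture from below by its main component is also done in \cite{Abadi}. Bun et al.\ \cite{BDRS} used a quadratic bound on the $\alpha$-th power of the likelihood ratio where that ratio is moderate, and a second estimate where it is large. Mironov, Talwar and Zhang \cite{MTZ} used a similar splitting for Poisson sampling.

For sampling without replacement, Y.-X.~Wang, Balle and Kasiviswanathan \cite{WBK} proved an amplification theorem for arbitrary mechanisms. From it, L.~Wang et al.\ \cite{WJEG} derived the Gaussian bound used in \cite{WGBBO}. On the same basis, Liang et al.\ \cite{Liang} and a later version of \cite{WJEG} obtained the constant $3.5$ in place of $5$, for a wider range of $r$. Bok \cite{Bok} reduced the search for the worst pair of mixtures to a maximization in one variable. We do not recover these sharper results, which the theorem does not need.

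The closest argument to ours is that of Birrell et al.\ \cite{BEBP}. They reduce to the same pair of mixtures, apply Taylor's theorem in $\tau$, and round the exponent in the remainder to an integer so that it can be expanded. We use the same reduction and the same rounding. What we add is that the expansion can stop at second order: when the squared difference of the two likelihood ratios is kept intact, every moment that arises is a combination of just three exponentials. Our utility proofs are the usual telescoping arguments for SGD \cite{NJLS,GL}, in the norms chosen in \cite{WGBBO}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\vb\|_\Mb^2=\la\vb,\Mb\vb\ra$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The symbol $\preceq$ denotes the positive semidefinite order, and $\varphi$ is the density of $\cN(\mathbf 0,\Ib)$ on $\RR^d$.

\subsection{Organization}
Section~\ref{sec:setup} recalls the algorithm, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusions} concludes. The theorems are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples}, on which no proof depends, contains the counterexamples.

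\section{Problem Setup and Algorithm}\label{sec:setup}
\subsection{Laplacian Smoothing}
The goal is to minimize $F(\wb)=\frac1n\sum_{i=1}^nf_i(\wb)$ over $\RR^d$, where $f_i$ is the loss on the $i$-th record. The loss on every possible record is $G$-Lipschitz, so $\|\nabla f_i\|\le G$. For a convex loss that is not differentiable, $\nabla f_i$ denotes a fixed measurable choice of subgradient.

For $\sigma\ge0$, the smoothing matrix is $\Ab_\sigma=\Ib-\sigma\mathbf L$, where $\mathbf L$ is the periodic second-difference matrix. It is symmetric, with eigenvalues $1+2\sigma-2\sigma\cos(2\pi i/d)$ for $i\in[d]$. Hence $\Ab_\sigma\succeq\Ib$, and the two constants of \cite{WGBBO} are
\[
\gamma=\tfrac1d\Tr\Ab_\sigma^{-1},\qquad \beta=\tfrac1d\Tr\Ab_\sigma^{-2}.
\]

\subsection{DP-LSSGD}
For $k=0,\dots,T-1$, the algorithm computes
\begin{equation}\label{eq:alg}
\gb^k=\frac1b\sum_{i\in\cB_k}\nabla f_i(\wb^k)+\nb^k,
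\qquad
\wb^{k+1}=\wb^k-\eta\Ab_\sigma^{-1}\gb^k .
\end{equation}
Each $\cB_k$ is a uniformly random $b$-element subset of $[n]$, each $\nb^k$ has law $\cN(\mathbf 0,\nu^2\Ib)$, and all these draws are independent. The starting point and the parameters are chosen without looking at the records.

\section{Main Theory}\label{sec:theory}
\begin{definition}[$(\epsilon,\delta)$-DP]
A randomized algorithm $\cM$ is $(\epsilon,\delta)$-DP if
$\PP[\cM(S)\in O]\le e^\epsilon\,\PP[\cM(S')\in O]+\delta$
whenever $O$ is measurable and the dataset $S'$ arises from $S$ by replacing one record.
\end{definition}

The condition is empty for $\delta\ge1$. The following is \cite[Theorem~1]{WGBBO}.

\begin{theorem}[Privacy Guarantee]\label{thm:privacy}
Let $\epsilon>0$ and $\delta,\mu\in(0,1)$, and put
\[
\alpha=1+\frac{\log(1/\delta)}{(1-\mu)\epsilon},\qquad
\nu^2=\frac{20T\alpha G^2}{\mu n^2\epsilon}.
\]
Assume that
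\begin{equation}\label{eq:conditions}
\frac{5b^2T\alpha}{\mu n^2\epsilon}\ge\frac32
\qquad\text{and}\qquad
\alpha\le\log\frac{\mu n^3\epsilon}{5b^3T\alpha+\mu bn^2\epsilon}.
\end{equation}
Then the whole trajectory $(\wb^0,\dots,\wb^T)$ of DP-LSSGD is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{remark}\label{rem:weaker}
The proof uses the second condition in \eqref{eq:conditions} only through its consequence $b/n\le\frac25e^{-\alpha}$. In particular, no upper bound on $T$ is needed.
\end{remark}

For the utility bounds, keep this $\nu$, let $\wb^*$ minimize $F$, and write
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\log(1/\delta)}{\mu(1-\mu)}+\frac\epsilon\mu,
\qquad\text{so that}\qquad
\nu^2=\frac{20\Lambda TG^2}{n^2\epsilon^2}.
\end{equation}
As in \cite{WGBBO}, we regard $\mu$ as a constant. Then $\Lambda$ is within a constant factor of $\log(1/\delta)$ whenever $\epsilon\le\log(1/\delta)$. Below, $C_1$ is any positive number that makes $T$ an integer, and $C_2=(1+20C_1)/\sqrt{C_1}$.

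\begin{theorem}[Utility Guarantee for convex optimization]\label{thm:convex}
Let $F$ be convex, $\eta=1/\sqrt T$ and $D_\sigma\ge\|\wb^0-\wb^*\|_{\Ab_\sigma}^2$. Take $V=G^2$; if $\nabla F$ is $L$-Lipschitz and $\eta L\le1/2$, one may take $V=G^2/b$. For $T=C_1(D_\sigma+V)n^2\epsilon^2/(\gamma dG^2\Lambda)$, the average $\tilde\wb=\frac1T\sum_{k<T}\wb^k$ satisfies
\[
\EE F(\tilde\wb)-F(\wb^*)\le\frac{C_2G\sqrt{\gamma(D_\sigma+V)d\Lambda}}{n\epsilon}.
\]
\end{theorem}

\begin{theorem}[Utility Guarantee for nonconvex optimization]\label{thm:nonconvex}
Let $\nabla F$ be $L$-Lipschitz, $\eta=1/\sqrt T$ and $D_F\ge F(\wb^0)-F(\wb^*)$. Take $V=G^2$; if $\eta L\le1$, one may take $V=G^2/b$. For $T=C_1(2D_F+LV)n^2\epsilon^2/(\beta dLG^2\Lambda)$, an iterate $\hat\wb$ drawn uniformly from $\wb^0,\dots,\wb^{T-1}$ satisfies
\[
\EE\|\nabla F(\hat\wb)\|_{\Ab_\sigma^{-1}}^2\le\frac{C_2G\sqrt{\beta dL(2D_F+LV)\Lambda}}{n\epsilon}.
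\]
\end{theorem}

\begin{remark}\label{rem:corrections}
These statements differ from the printed Theorems~2 and~3 of \cite{WGBBO} in four ways. Each change agrees with what the proofs in \cite{WGBBO} actually use.
\begin{enumerate}
\item[(i)] The formula for $T$ contains $\gamma$ or $\beta$, as it does at the end of those proofs.
\item[(ii)] We keep the term $\epsilon/\mu$ of $\Lambda$, which those proofs drop.
\item[(iii)] The value $V=G^2/b$ comes with smoothness and a bound on $\eta L$. Those proofs invoke both.
\item[(iv)] In the nonconvex case the output is a random iterate instead of the average, because the quantity estimated is the mean of the squared gradient norms.
\end{enumerate}
Appendix~\ref{app:examples} gives a counterexample to a printed statement for each item.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The privacy theorem for DP-LSSGD follows, with its original constants, from one elementary inequality for Gaussian mixtures. The proof uses only that the gradients are bounded and that each iterate is computed from earlier noisy gradients. It therefore applies unchanged to plain private SGD, to variable step sizes, and to updates with momentum.

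\appendix
\section{Proof of the Main Theorems}\label{app:proofs}

\subsection{Privacy Guarantee}
For $\alpha>1$ and positive probability densities $p,q$, let $H(p,q)=\int p^\alpha q^{1-\alpha}$.

\begin{lemma}\label{lem:mixture}
Let $r^2\le\frac23$ and $0<\tau\le\frac25e^{-\alpha}$, and write $p_\ub=(1-\tau)\varphi+\tau\varphi(\cdot-\ub)$. If $\|\ub\|,\|\vb\|,\|\ub-\vb\|\le r$, then
\[
H(p_\ub,p_\vb)\le1+5\alpha(\alpha-1)\tau^2r^2 .
\]
\end{lemma}

\begin{proof}
Let $\zb\sim\cN(\mathbf 0,\Ib)$ and $X_\ub=e^{\la\ub,\zb\ra-\|\ub\|^2/2}$. Put $\lambda=\tau/(1-\tau)$, $x=1+\lambda X_\ub$ and $y=1+\lambda X_\vb$. Then
\[
H(p_\ub,p_\vb)=(1-\tau)\,\EE[x^\alpha y^{1-\alpha}],\qquad \EE x=\EE y=\frac1{1-\tau}.
\]
By Taylor's theorem, for some $t$ between $x$ and $y$,
\[
x^\alpha y^{1-\alpha}=y+\alpha(x-y)+\frac{\alpha(\alpha-1)}2(x-y)^2\,t^{\alpha-2}y^{1-\alpha}.
\]
Let $m=\lceil\alpha\rceil-2\ge0$, so that $\alpha-2\le m\le\alpha-1$. Since $x,y,t\ge1$, we have $t^{\alpha-2}y^{1-\alpha}\le(t/y)^m\le x^m$. Taking expectations gives
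\begin{equation}\label{eq:taylor}
H(p_\ub,p_\vb)\le1+\frac{\alpha(\alpha-1)\tau^2}{2(1-\tau)}\,
\EE\big[(X_\ub-X_\vb)^2(1+\lambda X_\ub)^m\big].
\end{equation}

The Gaussian moment generating function yields the identity
\[
\EE[X_{\ab_1}\cdots X_{\ab_N}]=\exp\Big(\sum_{i<l}\la\ab_i,\ab_l\ra\Big).
\]
Hence $\EE[(X_\ub-X_\vb)^2X_\ub^j]=(e^{s_0}-e^{s_1})+(e^{s_2}-e^{s_1})$, where $s_i$ is the sum of the pairwise inner products of a list of $i$ copies of $\vb$ and $j+2-i$ copies of $\ub$. Each $s_i$ is at most $\binom{j+2}2r^2=r^2+j(j+3)r^2/2$. Turning one $\ub$ into $\vb$ changes $j+1$ inner products, each by at most $r\|\ub-\vb\|\le r^2$. By the mean value theorem and $j+1\le2^j$, for integers $0\le j\le m$,
\[
\EE[(X_\ub-X_\vb)^2X_\ub^j]\le2(j+1)r^2e^{r^2+j(j+3)r^2/2}\le4r^2\big(2e^{1+m/3}\big)^j,
\]
where we used $r^2\le\frac23$ and $e^{2/3}<2$.

Finally, $\tau\le\frac15$, so $1/(1-\tau)\le\frac54$ and $2\lambda\le e^{-\alpha}\le e^{-m-1}$. By the binomial theorem, the expectation in \eqref{eq:taylor} is at most
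\[
4r^2\big(1+e^{-2m/3}\big)^m\le4r^2\exp\big(me^{-2m/3}\big)\le4r^2e^{3/(2e)}\le8r^2 .
\]
The lemma follows, since $\frac12\cdot\frac54\cdot8=5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Set $\tau=b/n$ and $r=2G/(b\nu)$. The conditions \eqref{eq:conditions} read $r^{-2}\ge\frac32$ and $\tau(1+r^{-2})\le e^{-\alpha}$, so $r$ and $\tau$ are as in Lemma~\ref{lem:mixture}. The choice of $\nu$ reads $5\alpha\tau^2r^2=\mu\epsilon/T$. By symmetry, assume that the two datasets differ in record $n$, with losses $f_n$ and $f_n'$.

\emph{One step.} Fix $\gb^0,\dots,\gb^{k-1}$. They determine the same point $\wb^k$ for both datasets. Let $P_k,Q_k$ be the two conditional densities of $\gb^k$. Draw a uniform $b$-element set $\cC\subseteq[n-1]$ and a uniform $i\in\cC$. Let the batch be $\cC$ with probability $1-\tau$, and $\cC$ with $i$ replaced by $n$ otherwise. This batch is uniform, since it contains $n$ with probability $b/n$ and its law is symmetric in the other indices.

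Given $(\cC,i)$, subtract from $\gb^k$ the mean gradient over $\cC$ and divide by $\nu$. This change of variables preserves $H$, and the two densities become $p_\ub$ and $p_\vb$ with
\[
\ub=\frac{\nabla f_n(\wb^k)-\nabla f_i(\wb^k)}{b\nu},\qquad
\vb=\frac{\nabla f_n'(\wb^k)-\nabla f_i(\wb^k)}{b\nu}.
\]
The vectors $\ub,\vb,\ub-\vb$ have norm at most $r$. The function $(x,y)\mapsto y(x/y)^\alpha$ is jointly convex, so Jensen's inequality over $(\cC,i)$ and Lemma~\ref{lem:mixture} give
\[
H(P_k,Q_k)\le1+(\alpha-1)\mu\epsilon/T\le e^{(\alpha-1)\mu\epsilon/T}.
\]

\emph{All steps.} The two joint densities of $(\gb^0,\dots,\gb^{T-1})$ are $P=\prod_kP_k$ and $Q=\prod_kQ_k$. Integrating out the variables from last to first gives $H(P,Q)\le e^{(\alpha-1)\mu\epsilon}$. At every point,
\[
P\le e^\epsilon Q+e^{-(\alpha-1)\epsilon}P^\alpha Q^{1-\alpha},
\]
because the second term exceeds $P$ wherever $P>e^\epsilon Q$. Integrating over a measurable set $O$, we obtain
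\[
\int_OP\le e^\epsilon\int_OQ+e^{-(\alpha-1)(1-\mu)\epsilon}=e^\epsilon\int_OQ+\delta .
\]
The trajectory is the same function of $(\gb^0,\dots,\gb^{T-1})$ for both datasets, so it is $(\epsilon,\delta)$-DP.
\end{proof}

\subsection{Utility Guarantee -- Convex Optimization}
Given $\wb^k$, the minibatch gradient has mean $\nabla F(\wb^k)$ and norm at most $G$. Its total variance is at most $G^2/b$. Indeed, the $n$ centered gradients have mean square at most $G^2$ and sum to zero, so two distinct draws have nonpositive expected inner product. The noise is centered and independent of the batch. Thus, for $\mathbf 0\preceq\Mb\preceq\Ib$,
\begin{equation}\label{eq:moment}
\EE\|\gb^k\|_\Mb^2\le\min\big\{G^2,\ G^2/b+\EE\|\nabla F(\wb^k)\|_\Mb^2\big\}+\nu^2\Tr\Mb .
\end{equation}
In both utility proofs we write $\Delta_k=\EE F(\wb^k)-F(\wb^*)\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
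Let $R_k=\EE\|\wb^k-\wb^*\|_{\Ab_\sigma}^2$. Expanding the square with \eqref{eq:alg}, and then using convexity and \eqref{eq:moment}, we get
\[
R_{k+1}\le R_k-2\eta\Delta_k+\eta^2\EE\|\gb^k\|_{\Ab_\sigma^{-1}}^2
\le R_k-\eta\Delta_k+\eta^2(V+\gamma d\nu^2).
\]
For $V=G^2/b$, the last step uses $2\eta L\le1$ and $\|\nabla F(\wb)\|^2\le2L(F(\wb)-F(\wb^*))$. The latter holds because a gradient step of size $1/L$ lowers $F$ by at least $\|\nabla F(\wb)\|^2/(2L)$. Summing over $k$ and applying Jensen's inequality gives
\begin{equation}\label{eq:convex}
\EE F(\tilde\wb)-F(\wb^*)\le\frac{D_\sigma}{\eta T}+\eta(V+\gamma d\nu^2).
\end{equation}
By \eqref{eq:Lambda}, our choice of $T$ makes $\gamma d\nu^2=20C_1(D_\sigma+V)$. The right side is then $(1+20C_1)(D_\sigma+V)/\sqrt T$, which is the stated bound.
\end{proof}

\begin{remark}
Without smoothness, the convex rate of \cite{WGBBO} is still reached with a different step size. Inequality \eqref{eq:convex} with $V=G^2$ holds for every $\eta>0$. Take $T$ so large that $\gamma d\nu^2\ge G^2$, as Remark~\ref{rem:weaker} permits, and take $\eta^2=D_\sigma/(T\gamma d\nu^2)$ with $D_\sigma>0$. The bound becomes $3G\sqrt{20\gamma D_\sigma d\Lambda}/(n\epsilon)$.
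\end{remark}

\subsection{Utility Guarantee -- Nonconvex Optimization}
\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Let $N_k=\EE\|\nabla F(\wb^k)\|_{\Ab_\sigma^{-1}}^2$. Smoothness and \eqref{eq:moment} give
\[
\Delta_{k+1}\le\Delta_k-\eta N_k+\frac{L\eta^2}2\EE\|\gb^k\|_{\Ab_\sigma^{-2}}^2
\le\Delta_k-\frac\eta2N_k+\frac{L\eta^2}2(V+\beta d\nu^2).
\]
For $V=G^2/b$, the last step uses $\Ab_\sigma^{-2}\preceq\Ab_\sigma^{-1}$ and $\eta L\le1$. Summing over $k$ and inserting \eqref{eq:Lambda} and the value of $T$, we obtain
\[
\frac1T\sum_{k<T}N_k\le\frac{2D_F+LV+L\beta d\nu^2}{\sqrt T}=\frac{(1+20C_1)(2D_F+LV)}{\sqrt T},
\]
which is the stated bound.
\end{proof}

\section{Counterexamples to the Printed Utility Statements}\label{app:examples}
Put $K=\|\wb^0-\wb^*\|_{\Ab_\sigma}^2+G^2/b$ in the convex case and $K=(F(\wb^0)-F(\wb^*))/L+G^2/b$ in the nonconvex case. The printed theorems take $\eta=1/\sqrt T$ and $T=C_1Kn^2\epsilon^2/(dG^2\log(1/\delta))$, which we round up. They assert that
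\begin{equation}\label{eq:printed}
\EE F(\tilde\wb)-F(\wb^*)=O\big(K\sqrt{\gamma/T}\big),\qquad
\EE\|\nabla F(\tilde\wb)\|_{\Ab_\sigma^{-1}}^2=O\big(LK\sqrt{\beta/T}\big),
\end{equation}
respectively, with universal constants. In the examples, every $f_i$ equals $F$, $\epsilon=1$, $\mu=\frac12$, and $\delta=1/e$ unless stated otherwise. We fix $b\ge d/C_1$ and let $n\to\infty$. Then
\[
T\to\infty,\qquad \tau\to0,\qquad \nu^2\to\frac{20C_1K\Lambda}{d\log(1/\delta)}.
\]
Also $r^{-2}=b^2\nu^2/(4G^2)$ has a finite limit of at least $20$, so \eqref{eq:conditions} holds for large $n$.

\paragraph{Items (i) and (ii).}
Let $\cb=(1,\dots,1)/\sqrt d$, so that $\Ab_\sigma\cb=\cb$. Take $F(\wb)=a\sqrt{1+\la\wb,\cb\ra^2}$ with $a=1/(2\sqrt T)$, and let $G=1$, $L=a$, $\wb^0=\cb$ and $\wb^*=\mathbf 0$. Then $K\le2$, and $K$ does not depend on $T$. The gradients move $\la\wb^k,\cb\ra$ by at most $T\eta a=\frac12$ in total, and the noise adds a centered Gaussian. So each $\la\wb^k,\cb\ra$, and also their average, is at least $\frac12$ with probability at least $\frac12$.

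The left sides of \eqref{eq:printed} are therefore at least $a/20$ and $a^2/10$, and the same holds for a random iterate. The right sides are $O(a\sqrt\gamma)$ and $O(a^2\sqrt\beta)$. Since $\gamma,\beta\to1/d$ as $\sigma\to\infty$, both assertions fail for large $d$ and $\sigma$.

For (ii), take instead $\sigma=0$ and $\delta$ close to $1$, so that $\nu$ is as large as we please. The Gaussian part of $\la\tilde\wb,\cb\ra$ has variance asymptotic to $\nu^2/3$. The expected gap is then of order $a\nu$, while the asserted bound is $O(a)$.

\paragraph{Item (iii).}
Take $\sigma=0$, $\wb^0=\wb^*=\mathbf 0$ and $F(\wb)=\max(5w_1,-w_1)$, with slope $-1$ chosen at the corner. Then $K=25/b$ and $\nu^2=O(1/b)$. The variable $x_k=w_1^k/\eta$ obeys $x_{k+1}=\psi(x_k)-n_1^k$, where $\psi(x)=x+1$ for $x\le0$ and $\psi(x)=x-5$ for $x>0$. The $C^1$ function
\[
\Phi(x)=3(x-1)_+^2+2(-x-5)_+^2-x^2
\]
satisfies $\Phi(0)=0$, $\Phi\ge-50$, and $\Phi''\le4$ almost everywhere. Moreover, $\Phi(\psi(x))\le\Phi(x)-2x-1$. This is immediate for $x\le0$, and for $x>0$ it follows from $(x-1)_+^2-(x-6)_+^2\ge4(x-2)$. Hence
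\[
\EE\Phi(x_{k+1})\le\EE\Phi(x_k)-2\EE x_k-1+2\nu^2 .
\]
Summing over $k$ gives $\EE F(\tilde\wb)\ge-\EE\tilde w_1\ge(\frac12-\nu^2-25/T)/\sqrt T$. For large $b$, this contradicts the asserted bound $O(1/(b\sqrt T))$.

\paragraph{Item (iv).}
Take $\sigma=0$, $d=3$ and $\wb^0=\mathbf 0$. Let $F\ge0$ be a nonzero smooth function supported in a closed ball that misses $\mathbf 0$. Choose a continuous path on $[0,1]$ that starts at $\mathbf 0$, avoids the ball, and has its time average in the open set $\{\nabla F\ne\mathbf 0\}$. For example, move quickly to a large circle centered at a point of that set and go around it once.

Until they enter the ball, the iterates are distributed as $\nu W(k/T)$ for a standard Brownian motion $W$. Wiener measure has full support, and $\nu$ has a positive limit. So, with probability bounded away from zero, $\nu W$ stays within any prescribed distance of the path. It follows that $\liminf_n\EE\|\nabla F(\tilde\wb)\|^2>0$, whereas the asserted bound tends to zero.

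\end{document}
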